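\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Oh}{\mathcal{O}}
\newcommand{\calW}{\mathcal{W}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\Ret}{\mathcal{R}}
\newcommand{\MA}{\mathrm{MA}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\polylog}{\operatorname{polylog}}
\newcommand{\ve}{\mathbf{e}}
\newcommand{\vs}{\mathbf{s}}
\newcommand{\vu}{\mathbf{u}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\vw}{\mathbf{w}}
\newcommand{\vx}{\mathbf{x}}
\newcommand{\vW}{\mathbf{W}}

\begin{document}

\title{Fast Universalization of Nonlinear Trading Strategies:\\
A Classification by Critical Points}
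\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Many trading strategies apply a fixed \emph{allocation function} $g$ to a weighted average of $k$ market indicators. For smooth $g$, an exponential-time algorithm matches the best weights in hindsight over $n$ days with regret $\Oh(k\log n)$ in log-wealth. Log-concave sampling makes this algorithm fast, but only when $g$ is affine. We determine which continuous $g$ allow this rate in polynomial time, when the indicators are arbitrary and the ratio of the long and short daily returns is bounded.

We give a deterministic polynomial-time algorithm with regret $\Oh(k\log n)$ for every monotone polynomial $g$, of any degree, whose first two derivatives never vanish together. Under three average-case hardness hypotheses (sparse parity with noise, noisy XOR, and a planted Boolean vector), no other nonconstant continuous $g$ allows regret $k\polylog n$ in polynomial time. More generally, let $g$ be analytic and nonconstant, and let $\mu$ be the largest multiplicity with which it takes a value. Put $r=\max(1,\mu/2)$ if $g$ is monotone and $r=\max(2,\mu/2)$ otherwise. Regret $k^{\lceil r\rceil}\polylog n$ is attainable in quasi-polynomial time, and in polynomial time for monotone polynomials. Under the last two hypotheses, regret $k^{r-\delta}\polylog n$ is not attainable in quasi-polynomial time for any $\delta>0$.
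\end{abstract}

\section{Introduction}
\label{section-intro}

How well can an investor tune a trading rule while already trading with it? A \emph{universalization} of a parameterized strategy is an online algorithm whose average daily log-return approaches that of the best parameters in hindsight, whatever the market does. Its \emph{regret} is its shortfall in log-wealth. Cover \cite{Cover} universalized constantly rebalanced portfolios by spreading wealth over the whole parameter space. With $k$ parameters and $n$ days the regret is $\Oh(k\log n)$, which we call \emph{Cover's rate}. Kalai and Vempala \cite{KV} implemented his algorithm in polynomial time, using the fact that wealth is a log-concave function of the portfolio.

Akcoglu, Drineas, and Kao \cite{ADK} carried both results over to general strategies, and in their work the two results part ways. Cover's rate needs only a bound on the derivative of the strategy. Fast computation needs the strategy to be affine in its parameters. Consider their moving average cross-over rule, which puts a fraction $g(z)$ of its wealth in a long position, where $z$ is a difference of two weighted averages of past prices. Any smooth $g$ can be universalized, but their fast algorithm applies only when $g$ is a line. The sampling method can go no further, because for every other $g$ there is a one-day market in which wealth is not log-concave.

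This paper asks which allocation functions can be universalized quickly by \emph{any} method, and at what regret. We study strategies that invest $g(\vw\cdot\vv_t)$ in the long position, where $\vw$ is a vector of $k$ weights and $\vv_t$ is an arbitrary vector of indicators. We assume that the ratio of the long and short daily returns is bounded. The answer depends on three features of $g$.
\begin{enumerate}
\item \emph{Whether $g$ is a polynomial} decides whether polynomial time is possible at all.
\item \emph{The flattest point of $g$} decides the power of $k$ in the regret. If $g$ behaves like $(z-z_0)^\mu$ somewhere, fast algorithms have regret at least about $k^{\mu/2}$.
\item \emph{A turning point of $g$} forces regret at least about $k^2$, even though $\mu=2$ is otherwise harmless.
\end{enumerate}
The negative statements rest on three hardness hypotheses, one for each item. Our algorithms are unconditional and show that, for analytic $g$ and quasi-polynomial time, items 2 and 3 are the only obstacles, up to rounding the exponent up to an integer. For monotone polynomials the algorithms run in polynomial time. In particular, the degree of a monotone polynomial affects the running time but not the power of $k$ in the regret. For example, $g(z)=(2+z+z^{101})/4$ can be universalized at Cover's rate in polynomial time. Under the hypotheses, $g(z)=z^2$ and $g(z)=(1+z^3)/2$ cannot.

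To our knowledge, no earlier algorithm attains Cover's rate in polynomial time for a non-affine $g$. The standard way around non-convexity is to treat monomials in $\vw$ as new parameters, as in \cite{SSS,GKKT}. For a polynomial of degree $D$ this gives regret $\Oh(k^D\log n)$, and for other $g$ it gives rates that are polynomial in $n$. Bhatt, Ryu, and Kim \cite{BRK} bound the regret of portfolios with continuous side information by statistical rather than computational means. Damian et al.\ \cite{DPLB} relate the efficient sample complexity of single-index models to an exponent of the link function. Their inputs are Gaussian and their model is well specified, whereas our indicators and returns follow no law.

Several of our tools adapt known ideas. We choose each day's position so that a pool of simulated bettors cannot profit against it. This is defensive forecasting \cite{VTS}, and we use two adjacent grid points as in Foster's calibration algorithm \cite{Foster}. The bettors are weighted from day to day in the manner of specialists \cite{FSSW}. The bettor for squares uses a log-determinant barrier, related to those in \cite{BSS,KN}, and the bettors for odd powers use a form of online Lewis weights \cite{WY}. Our estimates of analytic functions from samples are in the spirit of Nacu and Peres \cite{NP}. On the negative side, sparse parities were used to show that a single neuron is hard to learn in \cite{GKKT}, and random constraint satisfaction problems were used to bound the sample size of efficient learners in \cite{DLS,BM}.

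Section~\ref{section-types} defines the strategies and the exponent $r(g)$. Section~\ref{section-universalization} gives the algorithms, and Section~\ref{section-limits} gives the lower bounds and the resulting classification. Section~\ref{section-further} lists what remains open, including a gap of $\sqrt k$ when $r(g)$ is not an integer.

\section{Types of Allocation Functions}
\label{section-types}

\subsection{Trading Strategies}

Let $\calW_k=\{\vw\in[0,1]^k \mid \sum_j w_j=1\}$, and fix a continuous allocation function $g:[-1,1]\to[0,1]$. On each day $t=0,\ldots,n-1$, an \emph{indicator vector} $\vv_t\in[-1,1]^k$ is announced. The investor then chooses a \emph{position} $p\in[0,1]$, the fraction of wealth to hold long, and holds the rest short. Finally a return vector $\vx_t=(x_{t1},x_{t2})$ with positive entries is revealed, and wealth is multiplied by $px_{t1}+(1-p)x_{t2}$. We call the sequence of all $\vv_t$ and $\vx_t$ a \emph{market}.

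The strategy with parameter $\vw\in\calW_k$ takes the position $g(\vw\cdot\vv_t)$. Write $\Ret_n(\vw)$ for its cumulative return and $\Ret_n(U)$ for that of an online algorithm $U$. The regret of $U$ is
$$
\max_{\vw\in\calW_k}\log\Ret_n(\vw)-\log\Ret_n(U).
$$
A regret bound must hold in every market. For a randomized algorithm it refers to the expected regret.

Throughout, $1/B\le x_{t1}/x_{t2}\le B$ for a constant $B>1$. Implied constants, including the exponents of polynomial running times, may depend on $g$ and $B$. We assume that $n\ge k\ge2$ and that $n$ is known. \emph{Quasi-polynomial time} means $\exp((\log n)^{\Oh(1)})$.

\begin{remark}
In \cite{ADK} the return vector of a trading strategy is $(x,1+\frac{1-x}{\alpha})$, where $\alpha$ is the margin requirement and $0<x<1+\alpha$. Regret depends only on the ratio of the two entries, and this ratio takes every positive value, so the two models agree. The moving average rule $\MA[k]$ of \cite{ADK} takes the position $g((\vw_F-\vw_S)\cdot\vv_t)$ with $\vw_F,\vw_S\in\calW_k$ and $\vv_t\in(0,1]^k$. It is the case of $2k$ indicators $(2\vv_t-\mathbf 1,\mathbf 1-2\vv_t)$ and weights $\frac12(\vw_F,\vw_S)$. Our algorithms therefore apply to $\MA[k]$. Our lower bounds use indicators that are not price histories, and do not apply to it.
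\end{remark}

\begin{remark}
Running times count arithmetic operations, square roots, and comparisons of real numbers. An algorithm may consult a table of polynomially many constants that depend only on $g$, $k$, and $n$, such as roots of $g-p$ and Taylor coefficients. If $n$ is unknown, we restart our algorithms with horizons $k,k^2,k^4,\ldots$. This changes the regret bounds by a constant factor and keeps the time polynomial or quasi-polynomial.
\end{remark}

\subsection{The Exponent of an Allocation Function}

We call $g$ \emph{analytic} if it extends holomorphically to a neighborhood of $[-1,1]$. Let $g$ be analytic and nonconstant. Its \emph{multiplicity} at $z_0$ is the least $j\ge1$ with $g^{(j)}(z_0)\ne0$. Let $\mu=\mu(g)$ be the largest multiplicity on the closed interval $[-1,1]$. The function is monotone exactly when no interior point has even multiplicity. Define
\begin{equation}
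\label{equation-exponent}
r(g)=\begin{cases}
\max(1,\mu/2)&\text{if $g$ is monotone,}\\
\max(2,\mu/2)&\text{otherwise.}
\end{cases}
\end{equation}
Here are some examples.
\begin{center}
\begin{tabular}{lccc}
$g(z)$ & $\mu(g)$ & monotone & $r(g)$\\ \hline
$(1+z)/2$ \quad (the line of \cite{ADK}) & 1 & yes & 1\\
$(2+3z-z^3)/4$ \quad (a smoothed step) & 2 & yes & 1\\
$1/(1+e^{-z})$ & 1 & yes & 1\\
$(1+z^3)/2$ & 3 & yes & $3/2$\\
$z^2$ & 2 & no & 2\\
$(1+z)^6/64$ & 6 & yes & 3
\end{tabular}
\end{center}
With exponential time, all of these have regret $\Oh(k\log n)$ by \cite[Section 3.2]{ADK}. An exponent above $1$ is thus purely a cost of fast computation.

\section{Fast Universalization of Trading Strategies}
\label{section-universalization}

\begin{theorem}
\label{theorem-upper}
Let $g$ be analytic and nonconstant, and let $a=\lceil r(g)\rceil$. There are deterministic online algorithms with the following guarantees.
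\begin{enumerate}
\item If $g$ is a monotone polynomial: polynomial time and regret $\Oh(k^a\log^2n)$. If also $\mu(g)\le2$, the regret is $\Oh(k\log n)$.
\item If $g$ is any polynomial of degree $D$: polynomial time and regret $\Oh(k^D\log n)$.
\item In all cases: time $k^{\Oh(\log^2n)}\poly(n)$ and regret $\Oh(k^a\log^4n)$.
\end{enumerate}
\end{theorem}

Part 2 is the usual lifting to monomials, included for completeness. The algorithms never look for a good $\vw$. They write $g(z)-p$, where $p$ is their own position, as an average of simple polynomials that are no larger than $|g(z)-p|$ up to a constant. They then make sure that no such polynomial is a profitable deviation. We begin with the simple polynomials.

\subsection{Betting on Linear Forms and Their Powers}

A \emph{bettor} is a deterministic online algorithm that plays $n$ rounds. In round $t$ it reads an input, names a bet $F_t\in[-1,1]$, and learns an outcome $y_t\in[-\frac12,\frac12]$. Its \emph{capital} starts at $1$ and is multiplied by $1+y_tF_t$ in each round. Its \emph{gain} is the logarithm of its final capital. The next three lemmas hold for all sequences of inputs and outcomes.

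\begin{remark}
\label{remark-weights}
An input may come with a \emph{weight} $\sigma_t\in[-1,1]$. We then multiply the bet by $\sigma_t$ and report the outcome $\sigma_ty_t$ to the bettor. Each lemma below then holds with $\sigma_ty_t$ in place of $y_t$.
\end{remark}

\begin{lemma}
\label{lemma-linear}
For inputs $\vu_t\in[-1,1]^K$ with $K\ge2$, there is a polynomial-time bettor whose gain $G$ satisfies, for all $\vW\in\calW_K$ and $f_t=\vW\cdot\vu_t$,
$$
\sum_t y_tf_t\le\sum_ty_t^2f_t^2+G+\Oh(K\log(n+K)).
$$
\end{lemma}

\begin{proof}
J\'ez\'equel, Ostrovskii, and Gaillard \cite[Theorem 1.1]{JOG} give a deterministic polynomial-time portfolio algorithm for $K$ stocks whose regret against every constantly rebalanced portfolio is $\Oh(K\log(n+K))$. Run it on the return vectors $\mathbf 1+y_t\vu_t$, and bet the inner product of its portfolio with $\vu_t$. Then $G\ge\sum_t\log(1+y_tf_t)-\Oh(K\log(n+K))$. Finally, $\log(1+s)\ge s-s^2$ for $|s|\le\frac12$.
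\end{proof}

The square of a linear form in $K$ variables is a linear form in $K^2$ variables. The next lemma shows that it nevertheless costs only $K$.

\begin{lemma}
\label{lemma-square}
For inputs $\vu_t\in[-1,1]^K$, there is a polynomial-time bettor whose gain $G$ satisfies, for all $\vW\in\calW_K$ and $f_t=(\vW\cdot\vu_t)^2$,
$$
\sum_t y_tf_t\le2\sum_ty_t^2f_t^2+4G+4K\log(1+2n)+1.
$$
\end{lemma}

\begin{proof}
The bettor keeps a positive definite matrix $X_t$, with $X_0=I$. Let $\ell_t=\vu_t^\top X_t^{-1}\vu_t$. It bets $F_t$ and sets $X_{t+1}=X_t+(\beta_t-y_t)\vu_t\vu_t^\top$, where
$$
(F_t,\beta_t)=\begin{cases}(\ell_t,\ 4y_t^2\ell_t)&\text{if }\ell_t\le1,\\ (0,\ 2|y_t|)&\text{if }\ell_t>1.\end{cases}
$$
The determinant is multiplied by $D_t=1+(\beta_t-y_t)\ell_t$, and $X_{t+1}$ is positive definite if $D_t>0$. We claim that $D_t>0$ and
\begin{equation}
\label{equation-step}
\beta_tf_t\le2y_t^2f_t^2+4\log\big(D_t(1+y_tF_t)\big).
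\end{equation}
If $\ell_t\le1$, put $s=y_t\ell_t\in[-\frac12,\frac12]$. Then $D_t=1-s+4s^2>0$ and $D_t(1+s)=1+3s^2+4s^3\ge1+s^2$. Hence
$$
\beta_tf_t=4s\,y_tf_t\le2y_t^2f_t^2+2s^2\le2y_t^2f_t^2+4\log(1+s^2).
$$
If $\ell_t>1$, then $D_t\ge1+|y_t|$. Since $f_t\le1$, we have $\beta_tf_t\le2|y_t|\le4\log D_t$. This proves the claim.

Now $0\le\vW^\top X_n\vW\le1+\sum_t(\beta_t-y_t)f_t$. Summing (\ref{equation-step}) therefore gives
$$
\sum_ty_tf_t\le1+2\sum_ty_t^2f_t^2+4\log\det X_n+4G.
$$
As $|\beta_t-y_t|\le2$, we have $\tr X_n\le K(1+2n)$, and so $\log\det X_n\le K\log(1+2n)$.
\end{proof}

An odd power changes sign, so Lemma~\ref{lemma-square} does not apply to it directly. We expand one of its factors in a frame that grows with the data.

\begin{lemma}
\label{lemma-odd}
Fix $i\ge1$, let $j=2i+1$, and let $G\ge0$ be given. For inputs $\vu_t\in[-1,1]^k$, there is a team of $\Oh(n\log n)$ polynomial-time bettors with the following property. If no member has gain above $G$, then for all $\vw\in\calW_k$ and $f_t=(\vw\cdot\vu_t)^j$,
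$$
\sum_ty_tf_t\le2\sum_ty_t^2f_t^2+\Oh\big(k\log n\,(k^i\log n+G)\big).
$$
\end{lemma}

\begin{proof}
Let $\Lambda=4G+4k^i\log(1+2n)+1$. The team keeps a list of vectors $\ve_s$ with masses $\pi_s$. It starts with the $k$ standard basis vectors, each of mass $1$. Let $H_t=\sum_s\pi_s\ve_s\ve_s^\top$ for the list at the start of round $t$, and let $\ell_t=\vu_t^\top H_t^{-1}\vu_t$. Rounds with $\vu_t=0$ are ignored. At the end of every other round we append one vector:
\begin{itemize}
\item if $\ell_t>1$, the round is \emph{new}, and we append $\vu_t$ with mass $1$;
\item if $\ell_t\le1$, the round is \emph{ordinary}, and we append $\vu_t/\sqrt{\ell_t}$ with mass $y_t^2\ell_t^j/\Lambda\le1$.
\end{itemize}
Each step increases the trace by at most $k$. It multiplies the determinant by at least $1+\pi\ge e^{\pi/2}$, where $\pi$ is the added mass. So $\tr H_t\le k(n+1)$, and the total mass is
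$$
\Pi=\sum_s\pi_s\le k+2k\log(n+1).
$$
Every vector in the list satisfies $\ve_s^\top H_t^{-1}\ve_s\le1$. This holds when the vector is appended, and $H_t$ only increases.

In an ordinary round put $\theta_{ts}=\ve_s^\top H_t^{-1}\vu_t$ for each $s$ already in the list. Put $\theta_{ts}=0$ in all other cases. Then $|\theta_{ts}|\le1$ by the Cauchy--Schwarz inequality, and in an ordinary round
\begin{equation}
\label{equation-frame}
\vu_t=\sum_s\pi_s\theta_{ts}\ve_s,\qquad\sum_s\pi_s\theta_{ts}^2=\ell_t.
\end{equation}
The team has one member for each place $s\le k+n$ in the list and each $\lambda=\pm2^{-h}$ with $0\le h\le\lceil\log_2(n+1)\rceil$. This member is the bettor of Lemma~\ref{lemma-square}, with input $\vu_t^{\otimes i}$ and weight $\lambda\theta_{ts}$.

Fix $\vw$ and write
$$
z_t=\vw\cdot\vu_t,\quad \zeta_s=\vw\cdot\ve_s,\quad T_s=\sum_ty_t\theta_{ts}z_t^{j-1},\quad V_s=\sum_ty_t^2\theta_{ts}^2z_t^{2j-2}.
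$$
Lemma~\ref{lemma-square} with $\vW=\vw^{\otimes i}$ gives $\lambda T_s\le2\lambda^2V_s+\Lambda$ for every $\lambda$. We have $|\zeta_s|\le\sqrt{\tr H_n}\le n+1$. So some $\lambda$ has the sign of $\zeta_s$ and satisfies $\frac12\le|\lambda|\max(1,|\zeta_s|)\le1$. Multiplying its inequality by $\zeta_s/\lambda$ gives
$$
\zeta_sT_s\le2V_s+2\Lambda(1+\zeta_s^2).
$$
Write $\sum'_t$ for a sum over ordinary rounds. The initial vectors and those from new rounds have $\zeta_s^2\le1$, so $\sum_s\pi_s\zeta_s^2\le\Pi+\Lambda^{-1}\sum'_ty_t^2\ell_t^{j-1}z_t^2$. With (\ref{equation-frame}) we obtain
$$
{\sum_t}'y_tz_t^j=\sum_s\pi_s\zeta_sT_s\le2{\sum_t}'y_t^2\big(\ell_tz_t^{2j-2}+\ell_t^{j-1}z_t^2\big)+4\Lambda\Pi.
$$
The bracket is at most $z_t^{2j}+\ell_t^j$, because $(\ell_t-z_t^2)(\ell_t^{j-1}-z_t^{2j-2})\ge0$. Also $\sum'_ty_t^2\ell_t^j\le\Lambda\Pi$, by the choice of the masses. There are at most $\Pi$ new rounds, and each contributes at most $1$ to $\sum_ty_tf_t$. Hence $\sum_ty_tf_t\le2\sum_ty_t^2f_t^2+7\Lambda\Pi$.
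\end{proof}

\subsection{A General Technique for Fast Universalization}

Let $\calP_a$ be the set of real polynomials of degree at most $a$ whose coefficients have absolute sum at most $1$. An \emph{atom of order $a$} is a polynomial of one of the following \emph{types}:
\begin{itemize}
\item \emph{linear}: $q$, with $q\in\calP_a$;
\item \emph{square}: $q^2$, with $q\in\calP_a$;
\item \emph{odd of degree $j$}, for $j=3,5,\ldots,2a-1$: $q^j$, with $q\in\calP_1$.
\end{itemize}
Multiplying an atom by a number in $[0,1]$ gives an atom of the same type. For $q=\sum_iq_iz^i\in\calP_a$ we have $q(\vw\cdot\vv)=\vw^{\otimes a}\cdot\vu$, where $u_{j_1\ldots j_a}=\sum_iq_iv_{j_1}\cdots v_{j_i}\in[-1,1]$. Thus Lemmas~\ref{lemma-linear}--\ref{lemma-odd} provide a bettor or a team for each type, at a cost of about $k^a$.

Let $p_0<\cdots<p_n$ be equally spaced from $\min g$ to $\max g$. We call these the \emph{levels}. A \emph{decomposition of $g$ of order $a$ with $d$ samples} is a polynomial-time rule of the following kind. Given a level $p$ and numbers $\xi_1,\ldots,\xi_d\in[-1,1]$, it returns coefficients $\alpha_1,\ldots,\alpha_I\in[-C,C]$ and atoms $q_1,\ldots,q_I$ of order $a$. Whenever the $\xi_l$ are independent and identically distributed with mean $z$, these must satisfy
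\begin{align}
\Big|\,\E\sum_i\alpha_iq_i(z)-(g(z)-p)\Big|&\le C/n,\label{equation-mean}\\
\E\sum_i\alpha_i^2q_i(z)^2&\le C(g(z)-p)^2+C/n.\label{equation-variance}
\end{align}
Here $a$, $I$, and $C\ge1$ are constants, while $d$ may depend on $n$.

\begin{lemma}
\label{lemma-general}
Suppose that $g$ has a decomposition of order $a$ with $d$ samples. Then a deterministic algorithm running in time $k^d\poly(n,d)$ has regret
$$
\Oh\big(k^a\log^2n+k(d+1)\log^2n\big).
$$
If no odd atom is used, the regret is $\Oh\big((k^a+d)\log n\big)$.
\end{lemma}

\begin{proof}
Let $\kappa=1/(2+2B)$ and $\eta=\kappa/2$, so that $\eta B\le\frac12$.

\emph{The bettors.} We keep a bettor or team for each tuple $\tau\in\{1,\ldots,k\}^d$, each slot $i\le I$, and each type that the decomposition uses. Its input on day $t$ depends on a level $p$, as follows. Apply the decomposition to $p$ and $\xi_l=v_{t\tau_l}$. If $q_i$ has the given type, the input is the vector that represents $q_i(\vw\cdot\vv_t)$, with weight $\alpha_i/C$. Otherwise the weight is $0$. There are $J=\Oh(k^dn\log n)$ bettors in all, and the teams use $G=\log J$.

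\emph{The position.} On day $t$, for each level $p$, compute the bet that each bettor would make on its input for $p$. Let $\Phi(p)$ be the sum of these bets, each multiplied by the bettor's current capital. Choose the position $\bar p$ by the first rule that applies.
\begin{enumerate}
\item If $\Phi(p_0)\le0$, take $\bar p=p_0$.
\item If $\Phi(p_n)\ge0$, take $\bar p=p_n$.
\item Otherwise find $h$ with $\Phi(p_h)>0\ge\Phi(p_{h+1})$, and take $\bar p=p_h$.
\end{enumerate}
When $\vx_t$ is revealed, put
$$
y=\frac{x_{t1}-x_{t2}}{\bar px_{t1}+(1-\bar p)x_{t2}}\in[-B,B].
$$
The return of any position $s$ is $1+y(s-\bar p)$ times ours.

\emph{The update.} In case 1 with $y<0$, and in case 2 with $y>0$, no position in the range of $g$ did better than ours. We then set $y_t=0$ and $p_t^*=\bar p$. On all other days we set $y_t=y$ and choose a level $p_t^*$ within $1/n$ of $\bar p$ such that $y_t\Phi(p_t^*)\le0$. In cases 1 and 2 this is $\bar p$, and in case 3 it is $p_h$ or $p_{h+1}$. Every bettor is now advanced one round, with its input for $p_t^*$ and the outcome $\eta y_t$. The total capital changes by $\eta y_t\Phi(p_t^*)\le0$. It starts at $J$, so no bettor has gain above $G$.

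\emph{The regret.} Fix $\vw$, and let $z_t=\vw\cdot\vv_t$ and $\Delta_t=g(z_t)-p_t^*$. For $-1<u\le B$ we have $\log(1+u)\le u-\kappa u^2$. Replacing $\bar p$ by $p_t^*$ costs $\Oh(1/n)$ per day. Therefore
\begin{equation}
\label{equation-regret}
\log\Ret_n(\vw)-\log\Ret_n(U)\le\sum_t\big(y_t\Delta_t-\kappa y_t^2\Delta_t^2\big)+\Oh(1).
\end{equation}
Let $Z$ be the largest additive term in those of Lemmas~\ref{lemma-linear}--\ref{lemma-odd} that we use. Since $G=\Oh((d+1)\log n)$, the number $Z$ obeys the bounds claimed for the regret. For a fixed $\tau$, add the inequalities of these lemmas over the slots and types, and multiply by $C/\eta$. This gives
$$
\sum_ty_t\sum_i\alpha_{t\tau i}\,q_{t\tau i}(z_t)\le\frac{2\eta}{C}\sum_ty_t^2\sum_i\alpha_{t\tau i}^2\,q_{t\tau i}(z_t)^2+\Oh(Z).
$$
This holds for every $\tau$, with the same $y_t$ and $p_t^*$. Average it over $\tau_1,\ldots,\tau_d$ drawn independently from the distribution $\vw$. For each $t$, the numbers $v_{t\tau_l}$ are then independent and identically distributed with mean $z_t$. So (\ref{equation-mean}) and (\ref{equation-variance}) give
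$$
\sum_ty_t\Delta_t\le2\eta\sum_ty_t^2\Delta_t^2+\Oh(Z).
$$
As $2\eta=\kappa$, the right side of (\ref{equation-regret}) is $\Oh(Z)$.
\end{proof}

\begin{remark}
The bound on the ratio of returns was used only to bound $y$. If $0<g<1$ on $[-1,1]$, then $y$ is bounded in every market, and Theorem~\ref{theorem-upper} needs no assumption on the returns.
\end{remark}

\subsection{Application to Polynomials}

Monotonicity enters through the following fact, which says that the terms of a Taylor expansion cannot cancel.

\begin{lemma}
\label{lemma-monotone}
Let $P$ be a polynomial of degree at most $D$ that is monotone between $c$ and $z$. Write $P(z)-P(c)=\sum_{j=1}^Db_j(z-c)^j$ for its Taylor expansion at $c$. Then $|b_j||z-c|^j\le C_D|P(z)-P(c)|$ for all $j$, where $C_D$ depends only on $D$.
\end{lemma}

\begin{proof}
The polynomial $s\mapsto P(c+s(z-c))-P(c)$ has coefficients $b_j(z-c)^j$. By monotonicity, its maximum absolute value on $[0,1]$ is $|P(z)-P(c)|$. All norms on polynomials of degree at most $D$ are equivalent.
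\end{proof}

\begin{proof}[Proof of Theorem~\ref{theorem-upper}, parts 1 and 2]
For part 2, $g-p$ is a bounded multiple of a single linear atom of order $D$. Apply Lemma~\ref{lemma-general} with $d=0$.

For part 1, let $D=\deg g$. Given a level $p$, take $c\in[-1,1]$ with $g(c)=p$, and write $g(z)-p=\sum_jb_j(c)(z-c)^j$. By compactness and the definition of $\mu$, the quantity $\max_{j\le\mu}|b_j(c)|$ is bounded away from $0$. Lemma~\ref{lemma-monotone} and $|z-c|\le2$ therefore give, for all $z\in[-1,1]$,
\begin{equation}
\label{equation-terms}
|b_j(c)||z-c|^j=\Oh(|g(z)-p|),\qquad |z-c|^\mu=\Oh(|g(z)-p|).
\end{equation}
Take $d=D-\mu$ and $q(z)=(z-c)/2\in\calP_1$. Define
$$
(\alpha_j,q_j)=\begin{cases}
\big(2^jb_j(c),\ q^j\big)&\text{if }1\le j\le\mu,\\[2pt]
\big(2^\mu b_j(c)\prod_{l=1}^{j-\mu}(\xi_l-c),\ q^\mu\big)&\text{if }\mu<j\le D.
\end{cases}
$$
The coefficients are bounded. By independence $\E\sum_j\alpha_jq_j(z)=g(z)-p$, and (\ref{equation-variance}) follows from (\ref{equation-terms}). Each $q^j$ with $j\le\mu$ is an atom of order $\lceil\mu/2\rceil=a$, and no odd atom occurs if $\mu\le2$. Apply Lemma~\ref{lemma-general}.
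\end{proof}

\subsection{Application to Analytic Functions}

When $g$ is not monotone, a level can be crossed at several points, and we must treat them separately. We first decompose $g$ near one point.

\begin{lemma}
\label{lemma-local}
Let $g$ be analytic and nonconstant, let $a=\lceil r(g)\rceil$, and let $z_0\in[-1,1]$. There are constants $\rho>0$, $C$, and $I$ with the following property. For every $p\in[0,1]$, on the complex disc $\Omega=\{|z-z_0|\le\rho\}$,
$$
g(z)-p=\sum_{i=1}^Ih_i(z)q_i(z).
$$
Here each $h_i$ is holomorphic, real for real $z$, and bounded by $C$ on $\Omega$. Each $q_i$ is an atom of order $a$, and $|q_i(z)|\le C|g(z)-p|$ for $z\in\Omega\cap[-1,1]$.
\end{lemma}

\begin{proof}
Let $m\le\mu$ be the multiplicity at $z_0$. Near $z_0$ we can write $g=g(z_0)+\epsilon\varphi^m$. Here $\epsilon=\pm1$, and $\varphi$ is holomorphic and real for real $z$, with $\varphi(z_0)=0$ and $\varphi'(z_0)>0$. Choose a closed disc $\Omega'$ about $z_0$, of radius at most $1$, on which the difference quotient
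$$
\varphi[z,c]=\frac{\varphi(z)-\varphi(c)}{z-c}
$$
is bounded above and away from zero for $z,c\in\Omega'$. Choose $0<\theta\le1$ with $[-\theta,\theta]\subset\varphi(\Omega'\cap\R)$. Then choose $\Omega\subset\Omega'$ so small that $|\varphi|\le\theta/2$ on $\Omega$. With $\psi=\epsilon(p-g(z_0))$ we have $g-p=\epsilon(\varphi^m-\psi)$.

Below, constant factors and powers of difference quotients go into the $h_i$. We describe the $q_i$ up to constant factors, and $A\lesssim A'$ means $A=\Oh(A')$ uniformly in $p$ and in $z\in\Omega\cap[-1,1]$.

If $|\psi|>\theta^m$, then $|g-p|\ge\theta^m/2$ on $\Omega$, and we take the single term $h=g-p$, $q=1$. Assume from now on that $|\psi|\le\theta^m$.

\emph{Case 1: $m$ is even and $\psi<0$.} Then $\varphi^m-\psi=\varphi[z,z_0]^m(z-z_0)^m+|\psi|$. Both terms are nonnegative for real $z$, so each is at most $|g-p|$. We take the square atom $(z-z_0)^m$ and the constant $|\psi|$.

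\emph{Case 2: $m$ is odd, or $m$ is even, $\psi\ge0$, and $z_0=\pm1$.} Choose a real $e$ with $e^m=\psi$. If $m$ is even, then $\varphi$ has one sign on $\Omega\cap[-1,1]$, and we give $e$ that sign. In either situation $s\mapsto s^m$ is monotone between $e$ and $\varphi(z)$. Let $c\in\Omega'\cap\R$ satisfy $\varphi(c)=e$. Then
$$
\varphi^m-e^m=\sum_{j=1}^m\binom mje^{m-j}\,\varphi[z,c]^j\,(z-c)^j.
$$
By Lemma~\ref{lemma-monotone}, $|e|^{m-j}|z-c|^j\lesssim|g-p|$. We take the atoms $|e|^{m-j}(z-c)^j$, which have order $\lceil m/2\rceil\le a$.

\emph{Case 3: $m$ is even, $\psi\ge0$, and $z_0$ is interior.} Now $g$ is not monotone, so $a\ge2$. Let $e=\psi^{1/m}$, let $\varphi(c_\pm)=\pm e$, and let $Q=(z-c_+)(z-c_-)$. Then $\varphi^2-e^2=\varphi[z,c_+]\,\varphi[z,c_-]\,Q$, and
$$
\varphi^m-e^m=\sum_{i=1}^{m/2}\binom{m/2}{i}e^{m-2i}(\varphi^2-e^2)^i.
$$
Lemma~\ref{lemma-monotone}, applied to $s\mapsto s^{m/2}$ between $e^2$ and $\varphi(z)^2$, gives
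\begin{equation}
\label{equation-fold}
e^{m-2i}|Q|^i\lesssim|g-p|\qquad(1\le i\le m/2).
\end{equation}
For $i=1$, the term $e^{m-2}Q$ is a linear atom of order $2$. For even $i$, the term $e^{m-2i}Q^i$ is the square of a polynomial of degree $i\le m/2$. For odd $i\ge3$, write $Q=(z-\bar c)^2-\delta^2$, where $\bar c=(c_++c_-)/2$ and $\delta=(c_+-c_-)/2$. Note that $|\delta|\lesssim e$. Then
$$
e^{m-2i}Q^i=e^{m-2i}\big(Q^{(i-1)/2}(z-\bar c)\big)^2-e^{m-2i}\delta^2\big(Q^{(i-1)/2}\big)^2
$$
is a difference of two squares of polynomials of degree at most $i\le m/2$. The second square is $\lesssim|g-p|$ by (\ref{equation-fold}) for $i-1$. The first is then $\lesssim|g-p|$ by (\ref{equation-fold}) for $i$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{theorem-upper}, part 3]
By compactness, there are finitely many centers $z_0$, each with its radius $\rho$ from Lemma~\ref{lemma-local}, such that every point of $[-1,1]$ is within $\rho/8$ of some center. Let $\delta_0$ be the least of the numbers $\rho/8$. Put $N=\lceil\log_2n\rceil$ and $L=\lceil2\delta_0^{-2}\log(2n)\rceil$. We use $d=(N+1)L=\Oh(\log^2n)$ samples, split into blocks of size $L$ with averages $\bar\xi_0,\ldots,\bar\xi_N$. By Hoeffding's inequality, each average is farther than $\delta_0$ from $z$ with probability at most $1/n$.

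The rule first picks a center with $|\bar\xi_0-z_0|\le\rho/8$, and takes the $h_i$ and $q_i$ of Lemma~\ref{lemma-local} for this center and the level $p$. Write $h_i(z)=\sum_jh_{ij}(z-z_0)^j$, so that $|h_{ij}|\le C\rho^{-j}$. For $1\le l\le N$, let $Y_l$ be the point of $[-\rho/2,\rho/2]$ nearest to $\bar\xi_l-z_0$. The rule returns the atoms $q_i$ and the coefficients
$$
\alpha_i=\sum_{j=0}^Nh_{ij}Y_1\cdots Y_j,\qquad|\alpha_i|\le2C.
$$

The event $|\bar\xi_0-z|>\delta_0$ contributes $\Oh(1/n)$ to (\ref{equation-mean}) and (\ref{equation-variance}). So condition on a value of $\bar\xi_0$ outside this event. Then $|z-z_0|\le\rho/4$, so $|q_i(z)|\le C|g(z)-p|$, which gives (\ref{equation-variance}). Moreover, $Y_l=\bar\xi_l-z_0$ except with probability $1/n$. The common mean $\bar Y$ of the $Y_l$ is thus within $2/n$ of $z-z_0$, and $|\bar Y|\le\rho/2$. By independence,
$$
\E\,\alpha_i=\sum_{j=0}^Nh_{ij}\bar Y^j=h_i(z_0+\bar Y)+\Oh(2^{-N})=h_i(z)+\Oh(1/n).
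$$
This gives (\ref{equation-mean}). Apply Lemma~\ref{lemma-general}.
\end{proof}

\section{Limits of Fast Computation}
\label{section-limits}

\subsection{Hardness Hypotheses}

Each hypothesis says that a \emph{planted} distribution cannot be told from a \emph{null} distribution. To \emph{distinguish} them is to accept them with probabilities that differ by at least a positive constant, for all large sizes. A \emph{noise sign} is an independent random sign that equals $-1$ with probability $\frac14$.

\paragraph{(H1) Sparse parity with noise.} A sample is a uniform $\vx\in\{\pm1\}^k$ together with a sign $b$. In the planted case, $b$ is $\prod_{j\in S}x_j$ times a noise sign, for a secret random set $S$ of size $d$. In the null case, $b$ is uniform and independent of $\vx$. The hypothesis is that for every $C$ there is a $d$ for which no algorithm distinguishes the two in time $\Oh(k^C)$.

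\paragraph{(H2) Noisy XOR.} A sample is a uniform set of $j$ indices from $\{1,\ldots,N\}$ together with a sign $b$. In the planted case, $b$ is the product of the corresponding entries of a secret uniform $\vs\in\{\pm1\}^N$, times a noise sign. In the null case, $b$ is uniform and independent of the indices. The hypothesis is that for all $j\ge3$ and $\delta>0$, no quasi-polynomial-time algorithm distinguishes the two from $\lceil N^{j/2-\delta}\rceil$ samples.

\paragraph{(H3) Planted Boolean vector.} In the null case, a sample is a standard Gaussian vector in $\R^N$. In the planted case there is a secret uniform unit vector $\vs$. A sample is standard Gaussian orthogonal to $\vs$, and its component along $\vs$ is independently $\pm(1+N^{-2}\xi)$, with a uniform sign and a standard Gaussian $\xi$. The hypothesis is that for all $\delta>0$, no quasi-polynomial-time algorithm distinguishes the two from $\lceil N^{2-\delta}\rceil$ samples.

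\medskip
The first two are standard. See \cite{Valiant} for algorithms for (H1), which take time $k^{\Omega(d)}$, and \cite{Feige,Alekhnovich,KMOW} for (H2). The third is less studied. It is a quantitative form of the conjectured hardness of clustering two Gaussians with an unknown common covariance from $o(N^2)$ samples \cite{DDW}, and it is supported by low-degree lower bounds \cite{MW}. The noise in it matters, since lattice reduction solves the noiseless problem \cite{ZSWB}. We use (H3) only for functions that are not monotone.

\begin{theorem}
\label{theorem-lower}
Fix any $B>1$, $A\ge1$, and $0<\delta<1$.
\begin{enumerate}
\item Let $g$ be continuous and not a polynomial. Under (H1), no polynomial-time algorithm has expected regret $\Oh(k^An^{1-\delta})$.
\item Let $g$ be analytic and nonconstant. Under (H2) and (H3), no quasi-polynomial-time algorithm has expected regret $\Oh(k^{r(g)-\delta}\log^An)$. No hypothesis is needed if $r(g)=1$, and only (H2) is needed if $r(g)=\mu(g)/2$.
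\end{enumerate}
\end{theorem}

\subsection{Building Markets from Samples}

The signals that $g$ extracts from these problems can be very faint. The next lemma turns each sample into a constant amount of log-wealth regardless, while the null market remains a fair game.

\begin{lemma}
\label{lemma-market}
Fix $\Gamma\ge1$ and let $c=1/(128\Gamma)$. Given $p\in[0,1]$ and $0<\gamma\le1$, there are an integer $T=\Theta(\gamma^{-2})$ and a randomized polynomial-time map from pairs $(\vv^i,b_i)\in[-1,1]^k\times\{\pm1\}$, $1\le i\le M$, to markets of $n=MT$ days, such that every algorithm $U$ satisfies the following.
\begin{enumerate}
\item If the $b_i$ are uniform and independent of each other and of the $\vv^i$, then $\Pr[\log\Ret_n(U)>cM]\le e^{-cM}$.
\item Suppose the pairs are random, jointly with some $\vw\in\calW_k$, and $\Delta_i=g(\vw\cdot\vv^i)-p$ satisfies
\begin{equation}
\label{equation-signal}
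\E[b_i\Delta_i]\ge\gamma,\qquad\E[\Delta_i^2]\le\Gamma\gamma^2\qquad(1\le i\le M).
\end{equation}
If $U$ has expected regret at most $2cM$ in every market of $n$ days, then $\Pr[\log\Ret_n(U)>cM]\ge c-1/M$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\chi=\min(\frac{B-1}{B+1},\frac1{8\Gamma})$. Choose an odd $T$ such that $u=\chi\gamma\sqrt T$ lies in $[\frac1{8\Gamma},\frac1{4\Gamma}]$. Pair $i$ produces $T$ days with indicator vector $\vv^i$. For these days, draw signs $\epsilon_t$ uniformly, conditioned on their sum having the sign $b_i$. Set
$$
\vx_t=\big(1+\chi(1-p)\epsilon_t,\ 1-\chi p\,\epsilon_t\big).
$$
The ratio of the entries lies in $[1/B,B]$, and a position $s$ returns $1+\chi\epsilon_t(s-p)$. If the $\epsilon_t$ are independent fair signs, independent of the indicators, the wealth of $U$ is a martingale with mean $1$. This is the situation in (1), so Markov's inequality proves (1).

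For (2), let $S$ be a sum of $T$ fair signs. By H\"older's inequality, $\E|S|\ge(\E S^2)^{3/2}(\E S^4)^{-1/2}\ge\sqrt T/2$. Given the pairs and $\vw$, the signs of block $i$ have expected sum $b_i\E|S|$. Using $\log(1+s)\ge s-s^2$, the expected log-return of $\vw$ in that block is at least
$$
\chi\gamma\sqrt T/2-\chi^2T\Gamma\gamma^2=u/2-\Gamma u^2\ge u/4\ge4c.
$$
Hence $Y=\log\Ret_n(U)$ has $\E Y\ge2cM$. Given the pairs, the law of the signs has density at most $2^M$ with respect to fair signs. So $\E e^Y\le2^M$, and $\E\max(Y-M,0)\le\E e^{Y-M}\le1$. It follows that $2cM\le cM+M\Pr[Y>cM]+1$.
\end{proof}

Thus an algorithm with regret $o(M)$ distinguishes pairs that satisfy (\ref{equation-signal}) from pairs with independent labels. If $\E[b_i\Delta_i]$ has a known negative sign, we first negate all labels. We also use the following identity. For independent fair signs $\omega_1,\ldots,\omega_j$, of which $L$ are positive,
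\begin{equation}
\label{equation-difference}
\E\big[\omega_1\cdots\omega_j\;g(z+hL)\big]=2^{-j}\sum_{l=0}^j(-1)^{j-l}\binom jl g(z+hl).
\end{equation}
The sum on the right is the $j$-th difference of $g$ at $z$ with step $h$.

\subsection{Application to Allocation Functions}

\begin{proof}[Proof of Theorem~\ref{theorem-lower}]
Let $U$ be an algorithm with the stated time and regret.

\emph{Functions that are not polynomials.} Fix any $d$. A continuous function whose $d$-th differences all vanish on an interval is a polynomial there. So there are $z$ and $h>0$, with $[z,z+dh]\subset[-1,1]$, at which the $d$-th difference of $g$ is nonzero. Map a sample $(\vx,b)$ of (H1) to $(\vv,b)$, where $v_j=z+dh(1+x_j)/2$. In the planted case let $\vw$ be uniform on $S$. Then $\vw\cdot\vv=z+hL$, where $L$ counts the $j\in S$ with $x_j=1$. By (\ref{equation-difference}), condition (\ref{equation-signal}) holds with $p=\frac12$ and with $\gamma,\Gamma$ independent of $k$. So $T$ is a constant.

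With $M=\lceil k^{1+A/\delta}\rceil$ samples the regret of $U$ is $o(M)$. Lemma~\ref{lemma-market} then gives a distinguisher that runs in time $\Oh(k^C)$, where $C$ does not depend on $d$. This contradicts (H1) and proves part 1.

\emph{A point of multiplicity $j$.} Let $g$ have multiplicity $j$ at $z_0$. Choose $\iota=\pm1$ with $z_0+\iota\in[-1,1]$. We use $k=2N$ indicators, indexed by pairs $(i,\pm1)$. Given a sample $(i_1,\ldots,i_j;b)$ of (H2), draw fair signs $\sigma_1,\ldots,\sigma_j$. Set the indicators $(i_l,\sigma_l)$ to $z_0+\iota$ and all others to $z_0$, and use the label $b'=b\sigma_1\cdots\sigma_j$. In the null case, $b'$ is uniform and independent of the indicators.

In the planted case let $\vw$ put mass $1/N$ on each $(i,s_i)$. The signs $\omega_l=\sigma_ls_{i_l}$ are fair and independent, and $b'$ is their product times a noise sign. Also $\vw\cdot\vv=z_0+\iota L/N$, where $L$ counts the positive $\omega_l$. Take $p=g(z_0)$. Then $|\Delta|=\Oh(N^{-j})$, and by (\ref{equation-difference}),
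$$
\E[b'\Delta]=2^{-j-1}(\iota/N)^j\big(g^{(j)}(z_0)+o(1)\big).
$$
So (\ref{equation-signal}) holds with $\gamma=\Theta(N^{-j})$ and a constant $\Gamma$, and the market has polynomially many days.

If $r(g)=\mu/2>1$, take $j=\mu$ and $M=\lceil N^{\mu/2-\delta/2}\rceil$. The regret of $U$ is $o(M)$, which contradicts (H2).

If $r(g)=1$, take any $z_0$ of multiplicity $j=1$, and use $M=N$ samples, one for each index. The $s_i$ are fair and independent, so the planted and null distributions are identical. Both parts of Lemma~\ref{lemma-market} then apply to the same market, and for large $N$ they are incompatible unless the regret exceeds $2cN$.

\emph{A turning point.} In the remaining case $g$ is not monotone and $r(g)=2$. Take an interior point $z_0$ of even multiplicity $m$, so that
$$
g(z_0+\varepsilon)=g(z_0)+a_0\varepsilon^m+\Oh(|\varepsilon|^{m+1}),\qquad a_0\ne0.
$$
Put $\sigma=N^{-2}$, $h=N^{-3}$, $p=g(z_0+h)$, and $M=\lceil N^{2-\delta/2}\rceil$. Given a sample $\vx$ of (H3), draw a fair sign $b$ and let $\vx'=(1+\sigma b)\vx$. The label is $b$. There are $k=2N+1$ indicators: the numbers $z_0\pm h\sqrt N\,x'_i$ for $1\le i\le N$, truncated to $[-1,1]$, and the constant $z_0$. A truncation occurs with probability $e^{-\Omega(N)}$.

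In the null case, the law of $\vx'$ given $b$ has Kullback--Leibler divergence $\Oh(N\sigma^2)$ from the standard Gaussian. By Pinsker's inequality, the $M$ pairs are within total variation distance $\Oh(\sqrt{MN}\,\sigma)=o(1)$ of pairs with independent labels.

In the planted case let $\vw$ put mass $|s_i|/\sqrt N$ on the indicator $z_0+\operatorname{sign}(s_i)h\sqrt N\,x_i'$. These masses sum to at most $1$, and the rest goes on the constant indicator. Barring truncation,
$$
\vw\cdot\vv=z_0+hZ,\qquad Z=\vs\cdot\vx'=\pm(1+\sigma b)(1+\sigma\xi).
$$
Since $m$ is even, $Z^m-1=m\sigma(b+\xi)+\Oh(\sigma^2(1+|\xi|^m))$. As $h=o(\sigma)$, we get
$$
\Delta=a_0h^m(Z^m-1)+\Oh\big(h^{m+1}(1+|Z|^{m+1})\big)=a_0mh^m\sigma\,(b+\xi+o(1)),
$$
where the last error is measured in mean square and includes the effect of truncation. Thus (\ref{equation-signal}) holds for large $N$, with $\gamma=|a_0|mh^m\sigma/2$ and $\Gamma=9$. The market has polynomially many days, so the regret of $U$ is $o(M)$. This contradicts (H3).
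\end{proof}

Theorems~\ref{theorem-upper} and~\ref{theorem-lower} together give the classification.

\begin{corollary}
\label{corollary-classification}
Assume (H1)--(H3). Let $g$ be continuous and nonconstant, and consider markets with arbitrary indicators and a bounded ratio of returns.
\begin{enumerate}
\item Regret $\poly(k)\,n^{1-\delta}$, for some $\delta>0$, is attainable in polynomial time if and only if $g$ is a polynomial.
\item Regret $k\polylog n$ is attainable in polynomial time if and only if $g$ is a monotone polynomial and $g'$ and $g''$ have no common zero in $[-1,1]$. In that case Cover's rate $\Oh(k\log n)$ is attained.
\item If $g$ is analytic, the least integer $a$ for which regret $k^a\polylog n$ is attainable in quasi-polynomial time is $\lceil r(g)\rceil$. If $r(g)$ is an integer, no smaller real exponent is attainable. For monotone polynomials the same holds with polynomial time.
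\end{enumerate}
\end{corollary}

\begin{proof}
Part 1 is Theorem~\ref{theorem-upper}(2) with Theorem~\ref{theorem-lower}(1). For part 2, the function must be a polynomial by part 1, and then $r(g)=1$ by Theorem~\ref{theorem-lower}(2). By (\ref{equation-exponent}), this means that $g$ is monotone with $\mu(g)\le2$. Theorem~\ref{theorem-upper}(1) gives the converse. Part 3 follows from Theorem~\ref{theorem-upper}(1) and (3) with Theorem~\ref{theorem-lower}(2).
\end{proof}

\section{Further Research}
\label{section-further}

Two gaps remain in the classification. First, when $r(g)$ is not an integer, our bounds on the regret differ by a factor of $\sqrt k$. The simplest case is $g(z)=(1+z^3)/2$, where they are $k^{3/2}$ and $k^2$. We expect the lower bound to be correct, and a stronger Lemma~\ref{lemma-odd} would prove it. Second, for polynomials that are not monotone, we attain the exponent $\lceil r(g)\rceil$ in general only in quasi-polynomial time. We do not know whether polynomial time suffices, or whether the number of turning points then enters the exponent.

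It would also be valuable to derive (H3) from a more established hypothesis. Finally, one could seek a similar classification for allocation functions of several averages, such as the support and resistance rule of \cite{ADK}, and for portfolios of three or more stocks.

\begin{thebibliography}{99}

\bibitem{ADK}
K.~Akcoglu, P.~Drineas, and M.-Y. Kao.
Fast universalization of investment strategies with provably good relative returns.
arXiv:cs/0204019, 2002.

\bibitem{Alekhnovich}
M.~Alekhnovich.
More on average case vs approximation complexity.
In {\em Proceedings of FOCS}, 2003.

\bibitem{BM}
B.~Barak and A.~Moitra.
Noisy tensor completion via the sum-of-squares hierarchy.
In {\em Proceedings of COLT}, 2016.

\bibitem{BSS}
J.~Batson, D.~A. Spielman, and N.~Srivastava.
Twice-Ramanujan sparsifiers.
In {\em Proceedings of STOC}, 2009.

\bibitem{BRK}
A.~Bhatt, J.~J. Ryu, and Y.-H. Kim.
On universal portfolios with continuous side information.
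arXiv:2202.02431, 2022.

\bibitem{Cover}
T.~M. Cover.
Universal portfolios.
{\em Mathematical Finance}, 1(1):1--29, 1991.

\bibitem{DPLB}
A.~Damian, L.~Pillaud-Vivien, J.~D. Lee, and J.~Bruna.
Computational-statistical gaps in Gaussian single-index models.
arXiv:2403.05529, 2024.

\bibitem{DLS}
A.~Daniely, N.~Linial, and S.~Shalev-Shwartz.
More data speeds up training time in learning halfspaces over sparse vectors.
In {\em Advances in Neural Information Processing Systems}, 2013.

\bibitem{DDW}
D.~Davis, M.~D\'iaz, and K.~Wang.
Clustering a mixture of Gaussians with unknown covariance.
arXiv:2110.01602, 2021.

\bibitem{Feige}
U.~Feige.
Relations between average case complexity and approximation complexity.
In {\em Proceedings of STOC}, 2002.

\bibitem{Foster}
D.~P. Foster.
A proof of calibration via Blackwell's approachability theorem.
{\em Games and Economic Behavior}, 29:73--78, 1999.

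\bibitem{FSSW}
Y.~Freund, R.~E. Schapire, Y.~Singer, and M.~K. Warmuth.
Using and combining predictors that specialize.
In {\em Proceedings of STOC}, 1997.

\bibitem{GKKT}
S.~Goel, V.~Kanade, A.~Klivans, and J.~Thaler.
Reliably learning the ReLU in polynomial time.
In {\em Proceedings of COLT}, 2017.

\bibitem{JOG}
R.~J\'ez\'equel, D.~M. Ostrovskii, and P.~Gaillard.
Efficient and near-optimal online portfolio selection.
arXiv:2209.13932, 2022.

\bibitem{KV}
A.~Kalai and S.~Vempala.
Efficient algorithms for universal portfolios.
{\em Journal of Machine Learning Research}, 3:423--440, 2002.

\bibitem{KMOW}
P.~K. Kothari, R.~Mori, R.~O'Donnell, and D.~Witmer.
Sum of squares lower bounds for refuting any CSP.
In {\em Proceedings of STOC}, 2017.

\bibitem{KN}
W.~Kot{\l}owski and G.~Neu.
Bandit principal component analysis.
In {\em Proceedings of COLT}, 2019.

\bibitem{MW}
C.~Mao and A.~S. Wein.
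Optimal spectral recovery of a planted vector in a subspace.
arXiv:2105.15081, 2021.

\bibitem{NP}
\c{S}.~Nacu and Y.~Peres.
Fast simulation of new coins from old.
{\em Annals of Applied Probability}, 15:93--115, 2005.

\bibitem{SSS}
S.~Shalev-Shwartz, O.~Shamir, and K.~Sridharan.
Learning kernel-based halfspaces with the 0-1 loss.
{\em SIAM Journal on Computing}, 40(6):1623--1646, 2011.

\bibitem{Valiant}
G.~Valiant.
Finding correlations in subquadratic time, with applications to learning parities and the closest pair problem.
{\em Journal of the ACM}, 62(2), 2015.

\bibitem{VTS}
V.~Vovk, A.~Takemura, and G.~Shafer.
Defensive forecasting.
In {\em Proceedings of AISTATS}, 2005.

\bibitem{WY}
D.~P. Woodruff and T.~Yasuda.
Online Lewis weight sampling.
In {\em Proceedings of SODA}, 2023.

\bibitem{ZSWB}
I.~Zadik, M.~J. Song, A.~S. Wein, and J.~Bruna.
Lattice-based methods surpass sum-of-squares in clustering.
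In {\em Proceedings of COLT}, 2022.

\end{thebibliography}

\end{document}
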